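\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{satz}{Theorem}[section]
\newtheorem{lemma}[satz]{Lemma}
\newtheorem{remark}[satz]{Remark}
\newtheorem{ann}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ft}{\mathrm{ft}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{\bf Sharp minimax estimation of quantile density functions in linear models with many regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the quantile density function (sparsity function) $q$ of the errors in a linear model with $n$ observations and $d<n$ unrestricted slope coefficients. The regressors are an affine image of iid sub-Gaussian variables. The errors are iid and independent of the regressors, with variance at most $\sigma^2$, bounded fourth moment, and a density whose $p$-th derivative is bounded by $L$. At a fixed interior point where $q$ is bounded, we find the minimax rate for the quantile function and its first $p$ derivatives. Uniformly consistent estimation is possible if and only if $(n-d)\log(n)/n\to\infty$. In that case we also find the exact minimax constant whenever the rate is slower than for directly observed errors. The usual rate for $q$ is attainable if and only if $d=O(n^{(2p-1)/(2p+1)})$. If $d/n\to\kappa\in(0,1)$, the minimax error for $q$, in units of $q^2$, is asymptotic to $\mathcal K_pL\{\sigma^2\kappa/((1-\kappa)\log n)\}^{p/2}$, where $\mathcal K_p$ is Favard's constant.
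\end{abstract}

\section{Introduction}

Consider a distribution function $F$ on the real line with density $f$ and quantile function $Q=F^{-1}$. Where $f$ is positive and continuous, $Q$ has the derivative
$$q(u)=\frac{1}{f(Q(u))},$$
known as the quantile density function \citep{Parzen} or sparsity function \citep{Tukey}. It is the unknown factor in the standard error of a sample quantile and, in linear models with iid errors, of a regression quantile \citep{KB}. For a sample drawn directly from $F$, estimators were studied by \cite{BG}, \cite{Falk}, \cite{Welsh} and \cite{Jones}, and confidence bands by \cite{Franguridi}. Recently \cite{JN} fitted local polynomials of order $p$ to the order statistics and obtained asymptotically normal estimators of all derivatives $Q^{(v)}$, $v\le p$. If $Q$ has $p+1$ continuous derivatives, these converge at the rate $n^{-(p+1-v)/(2p+1)}$ for $v\geq1$.

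In regression, where the sparsity function is routinely needed, no sample from $F$ is available. One observes
\begin{equation}\label{model}
Y_i=\beta_0+X_i^\top\beta+\eps_i,\qquad i=1,\dots,n,
\end{equation}
together with $X_i\in\R^d$, and the errors $\eps_i\sim F$ have to be replaced by residuals. We ask for how many regressors the rate of Jacobsen and Neumeyer can be kept, and what the best possible accuracy is beyond that point.

The closest earlier results describe particular procedures. \cite{CL} show that the empirical process of least squares residuals behaves as in the one-sample problem if $d^3\log^2(d)/n\to0$. \cite{Portnoy} and \cite{Mammen} show that the residual empirical distribution function acquires a bias, which can exceed its fluctuations once $d^2/n\to\infty$. For $d$ proportional to $n$, \cite{EKP} use the fact that prediction residuals resemble errors plus independent Gaussian noise, and deconvolve them in order to bootstrap. These results leave open whether the loss comes from the use of residuals or is inherent in model (\ref{model}). To our knowledge no minimax lower bound reflecting the growth of $d$ has been available. Related questions in other models are treated by \cite{BK}, who estimate the sparsity function when the coefficient vector is sparse, by \cite{Efr05}, who attains the oracle risk for the error density in smooth nonparametric regression, and by \cite{FGSW}, who estimate the distribution of random regression coefficients.

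We solve the problem for regressors that are an affine image of iid sub-Gaussian variables, and for errors with a smooth density and four moments. Let $\tau_n^2=\sigma^2d/(n-d)$, which is the asymptotic excess prediction error of least squares. We show that features of $F$ at frequencies above
$$\tau_n^{-1}\sqrt{\log(n\tau_n^{2p+1})}$$
can be hidden from every procedure as soon as $n\tau_n^{2p+1}\to\infty$, and that lower frequencies can be recovered. The two cut-offs agree to first order. This yields the minimax rate over the whole range in which consistent estimation is possible, and the exact constant wherever the regressors slow the rate down. It also yields a threshold for consistency: the number $n-d$ of residual degrees of freedom must be of larger order than $n/\log n$.

The estimator is a deconvolution kernel estimator \citep{SC}, applied to residuals as suggested by \cite{EKP}. For iid observations with Gaussian noise, logarithmic rates are due to \cite{CH} and \cite{Fan91}, small noise levels are studied by \cite{Fan92} and \cite{Delaigle}, and exact constants with dominating bias by \cite{Efr97} and \cite{BT}. Their lower bounds do not apply to (\ref{model}), because the noise in the fitted values is confined to a known subspace, and an estimator may exploit this. The main work here is to prove that in the worst case nothing is gained from it, not even in the constant. We use the high-frequency alternatives familiar from deconvolution. For $d=o(n)$ we compare them by the second moment method \citep{IS}. For larger $d$ we replace the errors block by block, in the manner of Lindeberg.

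Section 2 contains the estimators and the theorems. Section 3 discusses their consequences for quantile density estimation and the role of the assumptions, and section 4 lists open questions. All proofs are in the appendix.

\section{Definition of the Estimators and Main Result}

Fix $u\in(0,1)$, an integer $p\geq1$ and an upper bound $\sigma^2$ for the error variance. For $1\le d=d_n<n$ put
\begin{equation}\label{delta}
\tau_n^2=\frac{\sigma^2d}{n-d},\qquad \Lambda_n=\log\big(e+n\tau_n^{2p+1}\big),\qquad \delta_n=\frac{\tau_n}{\sqrt{\Lambda_n}}.
\end{equation}
We write $g^\ft(t)=\int e^{itx}g(x)\,dx$ for the Fourier transform. The notation $a_n\asymp b_n$ means that $a_n/b_n$ stays bounded away from zero and infinity for large $n$.

For an integer $r\geq1$ let $k_r$ be the kernel with
$$k_r^\ft(t)=1+\sum_{l=1}^\infty(-1)^{l(r+1)}\Big\{\Big(\frac{t}{t+2l}\Big)^r+\Big(\frac{t}{t-2l}\Big)^r\Big\},\qquad |t|\le1,$$
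and $k_r^\ft(t)=0$ for $|t|>1$. The function $k_r^\ft$ is even and Lipschitz continuous on $\R$. Let $k_{r,h}=k_r(\cdot/h)/h$. By the Favard--Akhiezer--Krein theorem on the line (\citealp{Krein}; \citealp[chapter V]{Akhiezer}), every bounded function $g$ with a bounded $r$-th derivative satisfies
\begin{equation}\label{favard}
\|g-g*k_{r,h}\|_\infty\le\mathcal K_rh^r\|g^{(r)}\|_\infty,\qquad \mathcal K_r=\frac4\pi\sum_{l=0}^\infty\frac{(-1)^{l(r+1)}}{(2l+1)^{r+1}}.
\end{equation}
Favard's constant $\mathcal K_r$ is the maximum of the $r$-th periodic primitive with mean zero of the square wave $\mathrm{sign}(\sin x)$. In particular $\mathcal K_1=\pi/2$ and $\mathcal K_2=\pi^2/8$.

Choose $\eta\in(0,1/4)$ and set
$$N=\lfloor\eta(n-d)\rfloor,\qquad \nu=n-N-d-1,\qquad h=\max\big\{(1+2\eta)\delta_n,\;n^{-1/(2p+1)}\big\}.$$
Fit (\ref{model}) by least squares to the observations $N+1,\dots,n$. Let $\hat\beta$ be the slope, let $\hat\sigma^2$ be the residual sum of squares divided by $\nu$, and let $\hat\tau^2=\hat\sigma^2d/\nu$. The pseudo-data are
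$$R_i=Y_i-X_i^\top\hat\beta,\qquad i=1,\dots,N,$$
with mean $\bar R$ and empirical distribution function $F_N$. For $j=0,\dots,p$ define
\begin{equation}\label{Fhat}
\hat F_j=(F_N*w_j)^{(j)},\qquad w_j^\ft(t)=k_{p+1-j}^\ft(ht)\exp(\hat\tau^2t^2/2).
\end{equation}
The function $\hat F_0$ is continuous with limits $0$ and $1$, so the equation $\hat F_0(y)=u$ has a smallest solution $\hat y$.

The inverse function rule gives $Q^{(v)}(u)=\Psi_v(F'(Q(u)),\dots,F^{(v)}(Q(u)))$, where
$$\Psi_1(a_1)=\frac1{a_1},\qquad \Psi_{v+1}(a_1,\dots,a_{v+1})=\frac1{a_1}\sum_{j=1}^va_{j+1}\frac{\partial\Psi_v}{\partial a_j}(a_1,\dots,a_v).$$
Accordingly our estimators are
\begin{equation}\label{Qhat}
\hat Q^{(0)}(u)=\hat y-\bar R,\qquad \hat Q^{(v)}(u)=\Psi_v\big(\hat F_1(\hat y),\dots,\hat F_v(\hat y)\big),\quad v=1,\dots,p.
\end{equation}
They are set to zero if one of the steps is undefined.

\begin{remark}\rm
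For $v=1$ and $p=2$ the quantile density estimator $\hat q=\hat Q^{(1)}$ is given by
$$\frac1{\hat q(u)}=\frac1{\pi Nh}\sum_{i=1}^N\int_0^1\cos\Big(t\,\frac{\hat y-R_i}h\Big)\frac{(\pi t/2)^2\cos(\pi t/2)}{\sin^2(\pi t/2)}\exp\Big(\frac{\hat\tau^2t^2}{2h^2}\Big)\,dt.$$
The estimators use $p$ and $\sigma$. They use neither the other constants in assumption \ref{A2} below nor the distribution of the regressors.
\end{remark}

The results hold under two assumptions.

\begin{ann}\label{A1}\rm
The regressors are $X_i=x_0+AZ_i$ with a vector $x_0\in\R^d$ and an invertible $d\times d$ matrix $A$, which may depend on $n$. The coordinates $Z_{ik}$ are iid with a fixed sub-Gaussian law with mean zero and variance one.
\end{ann}

\begin{ann}\label{A2}\rm
The errors are iid and independent of the regressors. Their distribution function $F$ lies in the class $\mathcal F$ of laws with a $p$ times continuously differentiable density $f$ on $\R$ such that
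$$\|f^{(p)}\|_\infty\le L,\qquad E\eps_1=0,\qquad E\eps_1^2\le\sigma^2,\qquad E\eps_1^4\le M_1,\qquad q(u)\le M_2.$$
The constants $L,M_1,M_2$ are so large that $\mathcal N(0,\sigma^2)$ satisfies the three corresponding inequalities strictly.
\end{ann}

Fix $\alpha\in(0,1/2)$. For $v\in\{0,\dots,p\}$ the minimax error is
$$\mathcal R_{n,v}=\inf\Big\{x>0:\ \inf_{\tilde Q}\ \sup_{\beta_0\in\R,\ \beta\in\R^d,\ F\in\mathcal F}P\Big(\frac{|\tilde Q-Q^{(v)}(u)|}{q(u)^{v+1}}>x\Big)\le\alpha\Big\}.$$
Here $\tilde Q$ ranges over all estimators, including those that know $\mathcal F$ and the distribution of the regressors. On $\mathcal F$ the factor $q(u)^{v+1}$ is bounded away from zero and infinity, so it matters only for the constant. The rate for directly observed errors is denoted by
$$\rho_{n,0}=n^{-1/2},\qquad \rho_{n,v}=n^{-(p+1-v)/(2p+1)}\quad(v\geq1).$$

\begin{satz}\label{main}
Let assumptions \ref{A1} and \ref{A2} hold, let $1\le d_n<n$ be any sequence, and let $v\in\{0,\dots,p\}$.
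\begin{enumerate}
\item[(a)] $\mathcal R_{n,v}\to0$ if and only if
\begin{equation}\label{cond}
\frac{(n-d)\log n}{n}\to\infty.
\end{equation}
\item[(b)] Under (\ref{cond}), $\ \mathcal R_{n,v}\asymp\rho_{n,v}+\delta_n^{p+1-v}$.
\item[(c)] If (\ref{cond}) holds and $\rho_{n,v}=o(\delta_n^{p+1-v})$, then
$$\mathcal R_{n,v}=(1+o(1))\,\mathcal K_{p+1-v}\,L\left(\frac{\sigma^2d}{(n-d)\log(n\tau_n^{2p+1})}\right)^{(p+1-v)/2}.$$
\end{enumerate}
\end{satz}

The estimators (\ref{Qhat}) attain the rate for every $\eta$, and approach the constant as $\eta\to0$.

\begin{satz}\label{upper}
Under assumptions \ref{A1}, \ref{A2} and condition (\ref{cond}), for $v\in\{0,\dots,p\}$,
$$\frac{|\hat Q^{(v)}(u)-Q^{(v)}(u)|}{q(u)^{v+1}}\le\mathcal K_{p+1-v}\,L\,\big((1+3\eta)\delta_n\big)^{p+1-v}+O_P(\rho_{n,v})$$
uniformly in $\beta_0$, $\beta$ and $F\in\mathcal F$.
\end{satz}

For the quantile density itself, Theorem \ref{main} gives the following table. In its second row $c_a=1-(1-a)(p+\frac12)$.
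$$\renewcommand{\arraystretch}{1.7}
\begin{array}{|c|c|}\hline
\text{number of regressors}&\text{minimax error }\mathcal R_{n,1}\\\hline
d=O(n^{(2p-1)/(2p+1)})&\asymp n^{-p/(2p+1)}\\\hline
d\asymp n^a,\quad \frac{2p-1}{2p+1}<a<1&\sim\mathcal K_pL\big(\frac{\sigma^2d}{c_an\log n}\big)^{p/2}\\\hline
d\asymp n,\quad n-d\gg n/\log n&\sim\mathcal K_pL\big(\frac{\sigma^2d}{(n-d)\log n}\big)^{p/2}\\\hline
n-d=O(n/\log n)&\text{does not tend to zero}\\\hline
\end{array}$$

\begin{remark}\label{remF}\rm
Both theorems also hold for the target $F^{(v)}(y)$ at a fixed $y\in\R$, with the estimator $\hat F_v(y+\bar R)$ and without the factor $q(u)^{v+1}$. This covers the error distribution function and the error density. The small changes in the proofs are given at the end of the appendix.
\end{remark}

\section{Discussion of Quantile Density Estimation}

Assumptions \ref{A1} and \ref{A2} are in force in this section unless stated otherwise.

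\subsection{Fewer Regressors than a Fraction of the Sample Size}

For $v\geq1$ the rate $\rho_{n,v}$ of \cite{JN} is attainable exactly when $n\tau_n^{2p+1}$ is bounded, that is, when
$$d=O\big(n^{(2p-1)/(2p+1)}\big).$$
This threshold is the same for all derivatives. For $p=2$, the rate $n^{-2/5}$ for the sparsity function allows $d=O(n^{3/5})$ and no more. For the quantile function, part (b) shows that the rate $n^{-1/2}$ is attainable exactly when
$$d=O\big(n^{p/(p+1)}\log n\big).$$
By Remark \ref{remF} the same holds for the error distribution function. Thus the barrier at $d\asymp\sqrt n$ found by \cite{Portnoy} and \cite{Mammen} for residual empirical distribution functions can be passed. The gain is exactly a factor $\log n$ for $p=1$, and it is polynomial for $p\geq2$.

To see what the exponential factor in (\ref{Fhat}) corrects, take Gaussian regressors. Given $\hat\beta$, the pseudo-data are then, up to a shift, a sample from $F*\mathcal N(0,\theta)$ with $\theta=|A^\top(\hat\beta-\beta)|^2$. Let $Q_\theta$ and $q_\theta$ be the quantile function and quantile density of this law. The heat equation turns into
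$$\frac{\partial}{\partial\theta}Q_\theta(u)=\frac12\,\frac{q_\theta'(u)}{q_\theta(u)^2},\qquad\theta>0.$$
The right hand side is half of the score function of \cite{Parzen}, which Jacobsen and Neumeyer estimate as an application of their derivative estimators. An uncorrected estimator applied to the pseudo-data aims at $q_\theta$ instead of $q$. For $\mathcal N(0,\sigma^2)$ errors $q_\theta=q\sqrt{1+\theta/\sigma^2}$, so the two differ by order $d/n$. For $p=4$, for example, this difference exceeds the rate $n^{-4/9}$ beyond $d\asymp n^{5/9}$, whereas (\ref{Qhat}) keeps that rate up to $d\asymp n^{7/9}$.

\subsection{Proportionally Many Regressors}

If $d/n\to\kappa\in(0,1)$, the rate is logarithmic however small $\kappa$ is. For $p=2$ and $d=\lfloor n/2\rfloor$ we obtain
$$\mathcal R_{n,1}\sim\frac{\pi^2}8\,\frac{L\sigma^2}{\log n}.$$
Halving the error therefore requires squaring the sample size. The error variance is much easier to estimate: for a design of full rank the usual estimator has error $O_P((n-d-1)^{-1/2})$. In the range $1\ll n-d=O(n/\log n)$ it is consistent, while no uniformly consistent estimator of $q(u)$ exists.

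The logarithmic rate is not caused by heavy tails. The alternatives used for $d=o(n)$ satisfy $E\exp(\eps_1^2/(4\sigma^2))\le2$, so in that range Theorem \ref{main} remains true if this condition is added to $\mathcal F$. Adding regressors cannot make the problem easier. Letting $d/n\to0$ arbitrarily slowly, we see that the order $(\log n)^{-(p+1-v)/2}$ persists in the smaller class when $d/n\to\kappa\in(0,1)$. The exact constant for $d\asymp n$ and the necessity of (\ref{cond}) are proved with alternatives that have polynomial tails, and we do not claim them for the smaller class.

Some condition on the design is needed. If the regressors are the indicators of $d$ single observations, then the other $n-d$ responses are a shifted sample from $F$, and the usual rates hold with $n-d$ in place of $n$.

\section{Concluding Remarks}

Under assumptions \ref{A1} and \ref{A2}, the cost of $d$ unknown coefficients for estimating the quantile density is described by the single length $\delta_n$ in (\ref{delta}). It depends neither on the covariance matrix of the regressors nor on the law of the $Z_{ik}$. Three questions remain open. First, our least favourable laws are close to the normal law, for which least squares is the right fit. Near another law one expects $\tau_n^2$ to be replaced by the prediction error of an optimal estimator, as studied by \cite{BBEY}. Second, we keep $u$ fixed, so the boundary points covered by \cite{JN} for observed errors are not treated. Third, lower bounds for sparse $\beta$ with $d>n$ would need a prior other than the Gaussian one used below.

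\appendix
\section{Proofs}

We write $s=p+1$, $m=n-d$ and $T=1/h$, and drop the index $n$ from $\tau,\Lambda,\delta$. Constants $C,c>0$ do not depend on $n$, $\beta_0$, $\beta$ or $F\in\mathcal F$, and stochastic order symbols are uniform in these parameters. All arguments are valid along subsequences. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$.

The map $(\beta_0,\beta)\mapsto(\beta_0+x_0^\top\beta,A^\top\beta)$ is a bijection. Replacing $X_i$ by $Z_i$ changes the pseudo-data only by a common shift, under which (\ref{Qhat}) is invariant. We therefore take $X_i=Z_i$, and in the upper bound
$$R_i=\eps_i+X_i^\top\Delta,\qquad\Delta=\beta-\hat\beta.$$
By the Landau--Kolmogorov inequality, $F',\dots,F^{(s)}$ are bounded uniformly on $\mathcal F$. If $\tau\geq n^{-1/(4s)}$, then $\Lambda\geq\frac12\log n$. Hence
\begin{equation}\label{dbound}
\delta^2\le\max\{n^{-1/(2s)},\,2\tau^2/\log n\}.
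\end{equation}
Under (\ref{cond}) it follows that $\delta\to0$, $\Lambda\le C\log n$ and $n/m=1+\delta^2\Lambda/\sigma^2\le C\Lambda$.

We use two standard inequalities. If $g^\ft$ is Lipschitz continuous and supported in $[-B,B]$, then the Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{L1}
\|g\|_1\le C\big(\|g^\ft\|_\infty+B\|(g^\ft)'\|_\infty\big).
\end{equation}
If $\xi$ has independent centered coordinates with variance one and bounded sub-Gaussian norms, $B\neq0$ is a positive semidefinite matrix and $0<x\le1$, then the Hanson--Wright inequality \citep{RV} gives
\begin{equation}\label{HW}
P\big(|\xi^\top B\xi-\tr B|>x\tr B\big)\le2\exp(-cx^2\tr B/\|B\|).
\end{equation}
This applies to $\xi=W^\top e$, where $e$ is a unit vector and $W$ is a matrix with $k$ rows whose entries are iid copies of $Z_{11}$. A union bound over a $1/4$-net of the sphere yields
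\begin{equation}\label{net}
P\big(\|WBW^\top-(\tr B)I_k\|>x\tr B\big)\le2\cdot9^k\exp(-cx^2\tr B/\|B\|).
\end{equation}

We begin with the upper bound. Put $e_n=\sqrt n/m$.

\begin{lemma}\label{ols}
Under the assumptions of Theorem \ref{upper}, $\hat\sigma^2=E\eps_1^2+O_P(m^{-1/2})$ and
$$|\Delta|^2=O_P(\tau^2),\qquad \hat\tau^2-|\Delta|^2=O_P(\tau e_n),\qquad\sum_{k=1}^d|\Delta_k|^3=O_P(\tau^2e_n).$$
\end{lemma}

\begin{proof}
We have $\nu\sim(1-\eta)m\gg\log n$. Let $\xi_1,\dots,\xi_d$ be the columns of the design matrix of the observations $N+1,\dots,n$. Let $P_k$ project onto the orthogonal complement of the constant vector and all columns except $\xi_k$. Define $P_{kl}$ in the same way with both $\xi_k$ and $\xi_l$ left out. The projection $P_k$ is independent of $\xi_k$ and has rank at least $\nu+1$. By (\ref{HW}) the event $\mathcal E=\{\xi_k^\top P_k\xi_k\geq\nu/2\text{ for all }k\}$ has probability tending to one. On $\mathcal E$ the design with intercept has full rank, so $P_k$ and $P_{kl}$ have ranks $\nu+1$ and $\nu+2$.

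Let $\Gamma$ be the inverse of the Gram matrix of the centered columns. Then $\Gamma_{kk}=1/\xi_k^\top P_k\xi_k$, and the $2\times2$ block of $\Gamma$ with indices $k\ne l$ is the inverse of the Gram matrix of $P_{kl}\xi_k$ and $P_{kl}\xi_l$. Inverting this matrix shows that $|\Gamma_{kl}|\le\Gamma_{kk}\Gamma_{ll}|\xi_k^\top P_{kl}\xi_l|$. A quadratic form with symmetric matrix $B$ in independent centered variables with bounded fourth moments has variance at most $C\tr B^2$. Conditioning on $P_k$ and $P_{kl}$, we obtain
$$E\big[1_{\mathcal E}|\tr\Gamma-d/\nu|\big]\le\frac{Cd}{\nu^{3/2}},\qquad E\big[1_{\mathcal E}\tr\Gamma^2\big]\le C\Big(\frac d{\nu^2}+\frac{d^2}{\nu^3}\Big)\le C\tau^2e_n^2.$$
Given a design in $\mathcal E$, we have $\Delta=D\eps$ for a matrix $D$ with $DD^\top=\Gamma$. Hence $|\Delta|^2$ has conditional mean $E\eps_1^2\tr\Gamma\le C\tau^2$ and variance at most $C\tr\Gamma^2$. The conditional fourth moment of $\Delta_k$ is at most $C\Gamma_{kk}^2\le C\nu^{-2}$. Finally $\hat\sigma^2$ is conditionally unbiased with variance at most $C/\nu$. The claims follow because $d\nu^{-3/2}\le C\min(\tau,\tau^2)e_n$.
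\end{proof}

\begin{lemma}\label{lemF}
Let $V=\Lambda^{s+1}e^{-\eta\Lambda}$ and $E_j=\sup_{|y-y_0|\le h}|\hat F_j(y)-F^{(j)}(y)|$. Under the assumptions of Theorem \ref{upper}, for every non-random $y_0$ and $j=0,\dots,p$,
$$E_j\le\big(\mathcal K_{s-j}L+o_P(1)+O_P(\sqrt V)\big)h^{s-j}+O_P(n^{-1/2}),$$
uniformly in $y_0$. Moreover $\|\hat F_0-F\|_\infty=o_P(h)$.
\end{lemma}

\begin{proof}
The choice of $h$ gives $T^{2s-1}\le n$, in particular $T\le n^{1/3}$, and $T\tau\le\sqrt\Lambda/(1+2\eta)$. We also have
\begin{equation}\label{small}
e_n(1+\tau\log^2n)=O(n^{-1/2})+o(h^s).
\end{equation}
Indeed, if $\tau\le\log^{-2}n$, the left side is $O(n^{-1/2})$. Otherwise $h\geq c\log^{-5/2}n$, while the left side is $O(n^{-1/2}\log^4n)$. Below, $E^*$ and $\Var^*$ are conditional on the observations $N+1,\dots,n$.

\emph{Bias.} Let $\psi$ be the characteristic function of $Z_{11}$ and
$$\omega(t)=e^{\hat\tau^2t^2/2}\prod_{k=1}^d\psi(t\Delta_k)-1.$$
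Then $E^*\hat F_j=F^{(j)}*k_{s-j,h}+F^{(j)}*\tilde k_j$, where $\tilde k_j^\ft(t)=k_{s-j}^\ft(ht)\omega(t)$. By (\ref{favard}) the first term is within $\mathcal K_{s-j}Lh^{s-j}$ of $F^{(j)}$. For the second put
$$\zeta=\big|\hat\tau^2-|\Delta|^2\big|+T\sum_k|\Delta_k|^3.$$
Lemma \ref{ols} gives $\zeta=O_P(\tau e_n\sqrt\Lambda)$ and $T^2\zeta=O_P(n^{-1/6}\log^2n)$. In particular $T\max_k|\Delta_k|=o_P(1)$. Near zero we have $|(\log\psi)'(x)+x|\le Cx^2$. With probability tending to one, the derivative of $\log(1+\omega(t))$ is therefore bounded by $C\zeta|t|$ on $[-T,T]$, and
\begin{equation}\label{omega}
|\omega(t)|\le C\zeta t^2,\qquad|\omega'(t)|\le C\zeta|t|,\qquad|t|\le T.
\end{equation}
Let $g_l=F^{(j)}*k_{s-j,2^{-l}}$, choose $l_0$ with $T\le2^{l_0}<2T$, and write
$$F^{(j)}=g_0+\sum_{l=1}^{l_0}(g_l-g_{l-1})+(F^{(j)}-g_{l_0}).$$
The piece with index $l\in\{0,\dots,l_0\}$ is bounded by $C2^{-l(s-j)}$ and has spectrum in $[-2^l,2^l]$. When convolving it with $\tilde k_j$ we may multiply $\tilde k_j^\ft$ by the trapezoid that equals one on $[-2^l,2^l]$ and vanishes outside $[-2^{l+1},2^{l+1}]$. By (\ref{L1}) and (\ref{omega}) the resulting kernel has $L^1$-norm at most $C\zeta4^l$. The last piece is bounded by $Ch^{s-j}$, and $\|\tilde k_j\|_1\le C\zeta T^2$. Summing and using (\ref{small}),
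$$\|F^{(j)}*\tilde k_j\|_\infty\le C\zeta\log(n)\,(1+T^2h^{s-j})=O_P(n^{-1/2})+o_P(h^{s-j}).$$

\emph{Variance.} Since $(1-\eta)(1+2\eta)>1$, Lemma \ref{ols} shows that $\hat\tau^2T^2\le(1-\eta)\Lambda$ with probability tending to one. On this event
\begin{equation}\label{Vb}
\frac{T^{2s-1}e^{\hat\tau^2T^2}}N\le e^{-\eta\Lambda}\,\frac nN\,\frac{T^{2s-1}(e+n\tau^{2s-1})}n\le CV.
\end{equation}
Conditionally, the $R_i$ are iid with a density bounded by $\|f\|_\infty\le C$. For $l\geq1$, Plancherel's theorem and (\ref{Vb}) give
\begin{equation}\label{var}
\Var^*\big((F_N*w_j)^{(l)}(y)\big)\le CN^{-1}\|w_j^{(l-1)}\|_2^2\le CVh^{2(s-l)}.
\end{equation}
The primitive $\int_{-\infty}^xw_0$ is the sum of the bounded primitive of $k_{s,h}$ and a function whose squared $L^2$-norm is at most
$$C\int_0^T(e^{\hat\tau^2t^2/2}-1)^2t^{-2}\,dt\le CT^{-1}e^{\hat\tau^2T^2},$$
the integrand being increasing. Hence $\Var^*(\hat F_0(y))\le Ce_n^2+CVh^{2s}$. For $D_j=\hat F_j-E^*\hat F_j$ we use
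$$\sup_{|y-y_0|\le h}|D_j(y)|\le|D_j(y_0)|+\int_{y_0-h}^{y_0+h}|D_j'(y)|\,dy.$$
The variance bounds, (\ref{small}) and the bias bound now prove the first claim.

For the second claim, (\ref{L1}) gives $\|w_0\|_1\le C\Lambda e^{\hat\tau^2T^2/2}$. By the Dvoretzky--Kiefer--Wolfowitz inequality and (\ref{Vb}),
$$\|D_0\|_\infty\le\|F_N-E^*F_N\|_\infty\|w_0\|_1=O_P(\Lambda\sqrt V\,h^{s-1/2})=o_P(h),$$
because $\Lambda^2V$ is bounded and $s\geq2$. The bias is $O_P(h^s+n^{-1/2})=o_P(h)$ uniformly on $\R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $y_0=Q(u)$. On a fixed neighbourhood of $y_0$ we have $f\geq1/(2M_2)$. Since $|F(\hat y)-u|\le\|\hat F_0-F\|_\infty$, Lemma \ref{lemF} gives first $\hat y-y_0=o_P(h)$ and then
$$|\hat y-y_0|\le(q(u)+o_P(1))E_0.$$
Moreover $\bar R=O_P(\sqrt{(1+\tau^2)/N})=O_P(e_n)$, which is controlled by (\ref{small}). For $j\geq1$ we have $|\hat F_j(\hat y)-F^{(j)}(y_0)|\le E_j+CE_0$ with probability tending to one. Induction shows that $\partial\Psi_v/\partial a_v=-a_1^{-(v+1)}$. For $v\geq1$ the mean value theorem thus gives
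$$|\hat Q^{(v)}(u)-Q^{(v)}(u)|\le\big(q(u)^{v+1}+o_P(1)\big)E_v+O_P\Big(\sum_{j<v}E_j\Big).$$
For every $v\geq0$ the normalized error is therefore at most
$$\big(\mathcal K_{s-v}L+o_P(1)+O_P(\sqrt V)\big)h^{s-v}+O_P(n^{-1/2}).$$
By passing to subsequences we may assume that $\Lambda$ is bounded or tends to infinity. In the first case $h\asymp n^{-1/(2s-1)}$ and the bound is $O_P(\rho_{n,v})$. In the second case $V\to0$ and $n\delta^{2s-1}\to\infty$, so that $h=(1+2\eta)\delta$ for large $n$. The assertion follows in both cases.
\end{proof}

\medskip

We turn to the lower bound. Assume (\ref{cond}) and $\Lambda\to\infty$. A change of the scale of the responses multiplies $\mathcal R_{n,v}$ and $L\tau^{s-v}$ by the same factor and changes $\Lambda$ by $O(1)$. So we take $\sigma=1$, and $\tau^2=d/m$. By passing to subsequences it suffices to treat
$$\text{case I: }\ d/n\to0,\qquad\qquad\text{case II: }\ \liminf d/n>0.$$
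Fix $\eta\in(0,1/4)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. From now on
$$h=\frac1T=(1-\eta)\delta,\qquad\theta=(1-\eta)\tau^2,\qquad y_0=\Phi^{-1}(u),\qquad z=\frac{y-y_0}h,$$
so that $\theta T^2=\Lambda/(1-\eta)$. The alternatives are built from two fixed functions $G$ and $b$.

The function $G$ is a real Schwartz function with
\begin{equation}\label{G}
\|G^{(s)}\|_\infty<1,\qquad G^{(v)}(0)>(1-\eta)\mathcal K_{s-v},\qquad\mathrm{supp}\,G^\ft\subset\{1\le|t|\le C\}.
\end{equation}
To obtain it, let $P$ be the trigonometric polynomial with mean zero whose $s$-th derivative is a Fej\'er mean of a shifted square wave. Then $\|P^{(s)}\|_\infty\le1$. For a suitable shift and a high order of the mean, $P^{(v)}(0)$ is arbitrarily close to $\mathcal K_{s-v}$. Take a real Schwartz function $G_0$ with $|G_0|\le G_0(0)=1$ and spectrum in $[-1,1]$. Then $G(z)=(1-\eta/2)P((1+x)z)G_0(xz)$ satisfies (\ref{G}) for small $x>0$.

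The function $b$ cancels $\varphi^{(p)}(y_0)$ locally, so that the whole bound $L$ is available for $G$. Choose $c_1>0$ with $\max\{L\|G^{(s)}\|_\infty,\|\varphi^{(p)}\|_\infty\}\le L-4c_1$, and $B\geq1$ with $L|G^{(s)}(z)|\le c_1$ for $|z|\geq B$. Let $\chi$ be smooth with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. There is a smooth compactly supported $b\geq0$ with
\begin{equation}\label{b}
\big|b^{(p)}(z)+\varphi^{(p)}(y_0)\chi(z/B)\big|\le c_1\qquad\text{for all }z.
\end{equation}
Indeed, a $p$-fold primitive $b_1$ of $-\varphi^{(p)}(y_0)\chi(z/B)$ satisfies $|b_1^{(j)}(z)|\le C(1+|z|)^{p-1-j}$ for $j<p$. Put $b(z)=b_1(z)\chi(z/D)+C'D^{p-1}\chi(z/(2D))$ with $D\geq2B$. This is nonnegative for a constant $C'$ independent of $D$, and the left side of (\ref{b}) is $O(1/D)$.

In case I define
$$a(y)=h^pb(z),\qquad g=\varphi\gamma,\qquad\gamma(y)=\frac{Lh^pG'(z)}{\varphi(y_0)}-\bar\gamma,$$
with the constant $\bar\gamma$ chosen so that $\int g=0$. By the spectral gap in (\ref{G}), $\bar\gamma=O(e^{-T^2/2})$ and $\int yg(y)\,dy=O(Te^{-T^2/2})$. In case II define
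$$a(y)=h^pb(z)+\sqrt h\,f_1(y),\qquad g(y)=Lh^pG'(z).$$
Here $f_1$ is the density proportional to $(1+(y-y_1)^2)^{-3}$, with $y_1$ chosen so that its $u$-quantile is $y_0$. In this case all moments of $g$ vanish. For large $n$ we have $|g|\le\varphi$ in case I and $|g|\le a$ in case II. Thus in both cases
$$f_\pm=\frac{\varphi+a\pm g}{1+\int a}$$
are probability densities. Denote their distribution and quantile functions by $F_\pm$ and $Q_\pm$.

\begin{lemma}\label{hyp}
After each of the laws $F_\pm$ has been centered and both have been rescaled by a common factor $1-o(1)$, they belong to $\mathcal F$ for large $n$. Before and after these operations, $Q_\pm'(u)\to q_0=1/\varphi(y_0)$ and
$$\big|Q_+^{(v)}(u)-Q_-^{(v)}(u)\big|=2Lq_0^{v+1}h^{s-v}\big(G^{(v)}(0)+o(1)\big).$$
\end{lemma}

\begin{proof}
Since $G$ is a Schwartz function and $|\varphi(y)/\varphi(y_0)-1|\le Ch|z|$, in both cases
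\begin{equation}\label{gexp}
\frac{d^j}{dy^j}\int_{-\infty}^yg=h^{s-j}\big(LG^{(j)}(z)+O(h)\big),\qquad j=0,\dots,s,
\end{equation}
uniformly in $y$. Together with (\ref{b}) this gives
$$|f_\pm^{(p)}(y)|\le\|\varphi^{(p)}\|_\infty(1-\chi(z/B))+c_1+L|G^{(s)}(z)|+o(1)\le L-c_1$$
for large $n$, as one sees by treating $|z|\le B$ and $|z|>B$ separately. The first four moments of $F_\pm$ converge to those of $\Phi$, and $F_\pm^{(j)}\to\Phi^{(j)}$ uniformly for $j\le p$. So all constraints except those on mean and variance hold with a fixed margin. Centering and rescaling take care of these two.

We have $F_\pm(y_0)=u+O(h^s)$, and hence $Q_\pm(u)=y_0-q_0(F_\pm(y_0)-u)+o(h^s)$. By (\ref{gexp}) this proves the formula for $v=0$. It also gives, for $1\le j\le p$,
$$F_+^{(j)}(Q_+(u))-F_-^{(j)}(Q_-(u))=2Lh^{s-j}\big(G^{(j)}(0)+o(1)\big).$$
The formula for $v\geq1$ follows from $\partial\Psi_v/\partial a_v=-a_1^{-(v+1)}$. The two means differ by $o(h^s)$, so centering and rescaling do not affect the formula.
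\end{proof}

Let $\lambda=n/\log^3n$, and give $\beta$ the prior $\mathcal N(0,I_d/\lambda)$. Let $X$ be the $n\times d$ design matrix, and let $P_\pm$ be the law of $(X,Y)$ for $Y=X\beta+\eps$ with iid errors from $f_\pm$. We show that the total variation distance $\TV(P_+,P_-)$ tends to zero.

Both cases use the following fact about Gaussian conditioning. Suppose that the errors with indices in a set $S$ are revealed, and that those in a disjoint set $O$ are standard normal. Write $X_S$ and $X_O$ for the corresponding rows of $X$, and let the columns of $U$ be an orthonormal basis of $\ker X_S$. Given $X$, $\eps_S$, $Y_S$ and $Y_O$, the vector $\beta$ is Gaussian with covariance matrix
\begin{equation}\label{Sigma}
\Sigma=U\big(U^\top X_O^\top X_OU+\lambda I\big)^{-1}U^\top.
\end{equation}
The number of columns of $U$ is $d'\geq d-|S|$.

\begin{lemma}\label{caseI}
In case I, $\TV(P_+,P_-)\to0$.
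\end{lemma}

\begin{proof}
The density $f_\pm$ is a mixture of $\varphi(1\pm\gamma)$ and $a/\int a$. Let $S$ be the set of indices drawn from the second component and $O$ its complement. Revealing $S$ and $\eps_S$ can only increase the distance. Let $P_0$ be the law of the enlarged data when $\gamma$ is replaced by zero. The likelihood ratios with respect to $P_0$ are
$$\ell_\pm=E_0\Big[\prod_{i\in O}(1\pm\gamma(\eps_i))\ \Big|\ X,S,\eps_S,Y\Big],$$
and $E_0[\ell_\pm\mid X,S]=1$. We have $d\to\infty$ and
\begin{equation}\label{od}
nh^2\le n\tau^2/\Lambda=o(d).
\end{equation}
Since $E|S|\le Cnh^s$, it follows from (\ref{od}) and (\ref{net}) that
$$\mathcal E=\big\{|S|\le\eta d/4,\ \ \|X\|^2+\lambda\le(1+\eta/4)n\big\}$$
has probability tending to one. It suffices to show $E_0[1_{\mathcal E}\ell_\pm^2]\le1+o(1)$. Indeed, this gives $E_0[1_{\mathcal E}(\ell_\pm-1)^2]\to0$, while $E_0[1_{\mathcal E^c}|\ell_\pm-1|]\le2P(\mathcal E^c)$.

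Under $P_0$ the conditional covariance of $\eps_O$ given the enlarged data is $H=X_O\Sigma X_O^\top$, and $0\preceq H\preceq I$. Let $\eps_O'$ be a conditionally independent copy of $\eps_O$. Given only $(X,S)$, the vectors $\eps_O$ and $\eps_O'$ are jointly Gaussian, each is standard normal, and their cross-covariance is $I-H$. With $t_\pm=(t\pm t')/2$,
\begin{equation}\label{replica}
\begin{split}
E_0\big[e^{it^\top\eps_O-it'^\top\eps_O'}\mid X,S\big]&=\exp\big(-t_+^\top Ht_+-|t_-|^2-t_-^\top(I-H)t_-\big)\\
&\le\exp\big(-t_+^\top Ht_+-|t_-|^2\big).
\end{split}
\end{equation}
By (\ref{Sigma}), $t_+^\top Ht_+\geq|U^\top X_O^\top t_+|^2/(\|X\|^2+\lambda)$. We apply (\ref{HW}) with $B=UU^\top$ and $x=\eta/4$, conditionally on $(S,X_S)$. As $m/n\to1$, this gives for large $n$ and every $t_+$
\begin{equation}\label{avg}
E\big[1_{\mathcal E}\,e^{-t_+^\top Ht_+}\mid S,X_S\big]\le e^{-\theta|t_+|^2}+2e^{-cd}.
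\end{equation}

By (\ref{G}) we can write $1\pm\gamma(y)=\int e^{ity}\mu(dt)$. The complex measure $\mu$ has an atom of mass $1\mp\bar\gamma$ at zero, and otherwise a density bounded by $Ch^s$ and supported in $\{T\le|t|\le CT\}$. We insert this representation into
$$E_0[1_{\mathcal E}\ell_\pm^2]=E_0\Big[1_{\mathcal E}\prod_{i\in O}(1\pm\gamma(\eps_i))(1\pm\gamma(\eps_i'))\Big].$$
After (\ref{replica}) and (\ref{avg}) have been applied, the integrals factorize over the coordinates. Hence
$$E_0[1_{\mathcal E}\ell_\pm^2]\le E\big[\mathcal I(\theta)^{|O|}+2e^{-cd}\mathcal I(0)^{|O|}\big],\qquad \mathcal I(x)=\iint_{\R^2}e^{-xt_+^2-t_-^2}\,|\mu|(dt)\,|\mu|(dt').$$
If $0\le x\le1/2$ and $|t|,|t'|\geq T$, then $t_+^2+t_-^2\geq T^2$, so that $xt_+^2+t_-^2\geq xT^2+t_-^2/2$. Separating the atom from the density gives
$$\mathcal I(x)\le1+Ce^{-T^2/4}+Ch^{2s-1}e^{-xT^2}.$$
Since $\tau\to0$, (\ref{dbound}) implies $T^2/\log n\to\infty$, so $ne^{-T^2/4}\to0$. Further,
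$$nh^{2s-1}e^{-\theta T^2}\le nh^{2s-1}e^{-\Lambda}\le(h/\tau)^{2s-1}\to0.$$
Thus $\mathcal I(\theta)^{|O|}\le1+o(1)$. Finally $\mathcal I(0)^{|O|}\le e^{o(d)}$ by (\ref{od}), which completes the proof.
\end{proof}

\begin{lemma}\label{caseII}
In case II, $\TV(P_+,P_-)\to0$.
\end{lemma}

\begin{proof}
Here $c\le\tau^2\le\log n$, $T^2\le C\log n$ and $e^\Lambda\geq cn$ for large $n$. Split $\{1,\dots,n\}$ into $O(\log^4n)$ blocks of size at most $n/\log^4n$. We pass from $P_-$ to $P_+$ by changing the error density from $f_-$ to $f_+$ in one block at a time. It suffices to show that each step has total variation distance $O(n^{-c})$.

Let $J$ be the block that is changed. The density $f_\pm$ is a mixture of $\varphi$ and $(a\pm g)/\int a$, and the weight of the second component is of exact order $\sqrt h$. Let $S$ be the set of indices outside $J$ drawn from the second component, and let $O$ be the remaining indices outside $J$. The joint law of $(\beta,X,S,\eps_S,Y_{J^c})$ is the same before and after the step. Given $(X,S,\eps_S,Y_{J^c})$, the vector $Y_J$ is the sum of a known vector, $\eps_J$, and an independent $\mathcal N(0,X_J\Sigma X_J^\top)$ vector. We claim that
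\begin{equation}\label{claim}
X_J\Sigma X_J^\top\succeq\theta I\qquad\text{with probability }1-O(n^{-c}).
\end{equation}

By Chebyshev's inequality $|S|\le C\sqrt h\,n=o(d)$ with probability $1-O(n^{-c})$. Condition on such an $S$ and on $X_S$. We bound $\tr\Sigma$ from below by a regularized form of the leverage argument of \cite{Mourtada}. Let $\Sigma_{-i}$ be the matrix (\ref{Sigma}) with row $i\in O$ removed. The Sherman--Morrison formula gives $0\le\tr\Sigma_{-i}-\tr\Sigma\le1/\lambda$ and
$$d'-\lambda\tr\Sigma=\sum_{i\in O}X_i^\top\Sigma X_i=\sum_{i\in O}\frac{X_i^\top\Sigma_{-i}X_i}{1+X_i^\top\Sigma_{-i}X_i}.$$
Put $x=E[\tr\Sigma\mid S,X_S]+1/\lambda$. As $X_i$ is isotropic and independent of $\Sigma_{-i}$, Jensen's inequality yields $d'-\lambda x\le|O|x/(1+x)$. Since $|O|-d'\le m$, this implies
$$d'\le x(m+\lambda+\lambda x).$$
If $x\le\tau^2$, then $\lambda+\lambda x=o(m)$. So in any case $x\geq(1-o(1))\tau^2$. By the Efron--Stein inequality, the conditional variance of $\tr\Sigma$ is at most $n/\lambda^2=\log^6(n)/n$. Thus $\tr\Sigma\geq(1-\eta/2)\tau^2$ with probability $1-O(n^{-c})$. Now $X_J$ is independent of $\Sigma$, $\|\Sigma\|\le1/\lambda$ and $|J|=o(\lambda)$. Hence (\ref{net}) proves (\ref{claim}).

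Let $\varphi_\theta$ be the $\mathcal N(0,\theta)$ density. On the event in (\ref{claim}), $Y_J$ arises from an iid sample from $f_\pm*\varphi_\theta$ by adding a known vector and further independent noise. This addition cannot increase the distance. The squared Hellinger distance between $f_+*\varphi_\theta$ and $f_-*\varphi_\theta$ is at most
$$C\int\frac{(g*\varphi_\theta)^2}{a*\varphi_\theta}\le\frac C{\sqrt h}\int(1+\theta+y^2)^3(g*\varphi_\theta)^2(y)\,dy\le C(\log n)^Ce^{-\theta T^2}.$$
The last step is Plancherel's theorem. Indeed, $g^\ft(t)e^{-\theta t^2/2}$ is supported in $\{T\le|t|\le CT\}$, and it and its first three derivatives are bounded by $C(\log n)^Ce^{-\theta T^2/2}$. Finally $e^{-\theta T^2}=e^{-\Lambda/(1-\eta)}\le Cn^{-1-\eta}$. Squared Hellinger distances are subadditive over products, so the two samples have total variation distance at most $C(\log n)^Cn^{-\eta/2}$.
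\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{upper} gives the sufficiency in (a) and the upper bound in (b). Letting $\eta\to0$ gives the upper bound in (c).

Assume (\ref{cond}) and $\Lambda\to\infty$. Centering the laws $F_\pm$ only moves their means into $\beta_0$, and multiplying all responses by a common factor does not change $\TV(P_+,P_-)$. By Lemma \ref{hyp}, we may therefore regard $P_\pm$ as mixtures over $\beta$ of admissible models. Suppose that
$$x\,\big(Q_+'(u)^{v+1}+Q_-'(u)^{v+1}\big)<\big|Q_+^{(v)}(u)-Q_-^{(v)}(u)\big|.$$
Then no value has normalized error at most $x$ under both hypotheses. So every estimator has normalized error above $x$ with probability at least $(1-\TV(P_+,P_-))/2$ under one of them. By Lemmas \ref{caseI} and \ref{caseII} this probability exceeds $\alpha$ for large $n$. Lemma \ref{hyp} and (\ref{G}), with $\eta\to0$, now give
\begin{equation}\label{lower}
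\liminf_{n\to\infty}\ \mathcal R_{n,v}/\delta^{s-v}\geq\mathcal K_{s-v}L.
\end{equation}
The hypothesis of (c) implies $n\delta^{2s-1}\to\infty$ and hence $\Lambda\to\infty$. This proves (c).

For (b), note that $\delta^{s-v}=O(\rho_{n,v})$ along subsequences on which $\Lambda$ is bounded. In view of (\ref{lower}) it remains to show the classical bound $\mathcal R_{n,v}\geq c\rho_{n,v}$. Take $\sigma=1$, $\beta=0$, and a smooth compactly supported function $G_1$ with $\int G_1=0$ and $G_1^{(v)}(0)=1$. For $v\geq1$ use
$$F_\pm(y)=\Phi(y)\pm c_2h^sG_1((y-y_0)/h),\qquad h=n^{-1/(2s-1)},$$
and for $v=0$ use $F_\pm(y)=\Phi(y)\pm c_2n^{-1/2}G_1(y-y_0)$. As in Lemma \ref{hyp}, for small $c_2>0$ these laws lie in $\mathcal F$ after a common rescaling, and their targets differ by at least a multiple of $\rho_{n,v}$. Their chi-square divergences from $\Phi$ are at most $Cc_2^2/n$. For small $c_2$ the samples thus have total variation distance less than $1-2\alpha$, and (b) follows.

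For the necessity in (a), suppose that $m\log(n)/n$ is bounded along a subsequence and that $\mathcal R_{n,v}\to0$. Choose $\tilde d=\tilde d_n\geq n/2$ such that $(n-\tilde d)\log(n)/n\to\infty$ so slowly that the corresponding length $\tilde\delta$ in (\ref{delta}) satisfies $\mathcal R_{n,v}=o(\tilde\delta^{s-v})$. Along the subsequence, $\tilde d\le d$ for large $n$. Set the last $d-\tilde d$ coefficients to zero. The corresponding columns are then independent of the other data and do not affect total variation distances. The proof of (\ref{lower}) for $\tilde d$ regressors gives $\mathcal R_{n,v}\geq c\tilde\delta^{s-v}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Remark \ref{remF}]
The upper bound follows from Lemma \ref{lemF} with $y_0=y$, from $\bar R=O_P(e_n)=o_P(h)$, and from (\ref{small}). For the lower bounds, place all perturbations at $y_0=y$. In case II take $y_1=0$, so that $f_1$ has mean zero and variance $1/3$. Then $F_\pm$ have means $O(h^s)$ and variances at most $1+O(h^s)$. Centering and rescaling therefore move the point of evaluation by $O(h^s)$, and by the same amount for both signs up to $o(h^s)$. By (\ref{gexp}) the targets differ by $2Lh^{s-v}(G^{(v)}(0)+o(1))$. Lemmas \ref{caseI} and \ref{caseII} and the remaining steps are unchanged.
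\end{proof}

\end{document}
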